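# A two-dimensional logarithm in the one-dimensional Euclidean $k$-factor problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We throw $N$ red and $N$ blue points uniformly in the unit interval and look for the $k$-regular bipartite graph on them with the least sum of squared edge lengths. At fixed $k$, its average cost exceeds $k$ times that of the optimal assignment by $e_k/N+o(1/N)$. We prove that, as $k\to\infty$,
$$e_k=\frac{k^3}{12}-\left(\frac{3\,\Gamma(1/3)^6}{2^{14/3}\pi^4}+o(1)\right)k\log^2k .$$
The first term is the cost of joining each point to the $k$ points of nearest rank. The second comes from a two-dimensional transport problem for the spacings, which appears when the line is wound on a cylinder of circumference $k$. We also show that, for large $k$ and with $N\to\infty$ taken first, the root mean square number of edges per vertex outside this band is of order $\log k$.

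## 1 Introduction and main results

Let $r_1<\dots<r_N$ and $b_1<\dots<b_N$ be two independent ordered samples of uniform points in $[0,1]$. A $k$-factor of the complete bipartite graph $\mathcal K_{N,N}$ is an $N\times N$ matrix $B$ of zeros and ones whose rows and columns all sum to $k$. We study the optimal cost
$$E_k=\min_B\sum_{i,j}B_{ij}(r_i-b_j)^2$$
and its average $\overline{E_k}$ over the points.

For $k=1$ the points are matched in order, and $\overline{E_1}=N/(3(N+1))$. The case $k=2$ is treated in Malatesta's thesis [Mal19, Chap. 7], following [CDGM18]. There the solution breaks into loops with two or three points of each colour, and the number of candidate solutions grows like the $N$-th power of the plastic constant. The average cost tends to $2/3$, and its $1/N$ correction is estimated numerically. The minimal matrices in the Bruhat order, which governs convex costs on the line, are known for $k=2,3$ [BH04].

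Here we ask what becomes of this problem at large degree. The obvious candidate is the *band*, in which $r_i$ is joined to the blue points with index in
$$I_i=\{i-\ell,\dots,i-\ell+k-1\},\qquad \ell=\lfloor k/2\rfloor .$$
Its continuum analogue solves the capacity-constrained transport problem between uniform measures on a circle [KM15]. We determine how much is gained by adapting the band to the disorder.

**Theorem 1.** *For every $k$ the limit $e_k=\lim_{N\to\infty}N(\overline{E_k}-k\overline{E_1})$ exists. As $k\to\infty$,*
$$e_k=\frac{k^3}{12}-(c+o(1))\,k\log^2k,\qquad c=\frac3{\pi^2}\left(\int_0^1\frac{dz}{\sqrt{1-z^6}}\right)^2=\frac{3\,\Gamma(1/3)^6}{2^{14/3}\pi^4}=0.448\ldots$$

Thus $\overline{E_k}=k/3+(e_k-k/3)/N+o(1/N)$. The coefficient $a_1\simeq-0.193$ fitted in [Mal19, Table 7.1] is an estimate of $e_2-2/3$.

**Theorem 2.** *Let $n_i$ be the number of neighbours of $r_i$, in the optimal $k$-factor, whose index is not in $I_i$. There are constants $c_1,c_2>0$ such that, for all large $k$ and all $N\ge N_0(k)$,*
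$$c_1\log^2k\le\frac1N\sum_{i=1}^N\overline{n_i^2}\le c_2\log^2k .$$

Logarithmic corrections are the signature of matching in *two* dimensions [AKT84, CLPS14, AST19], and that is their origin here. If the window $I_i$ is shifted by an amount that varies slowly and is $k$-periodic in $i$, all degrees remain essentially equal to $k$. Sites $i$ and $i+k$ therefore interact as nearest neighbours, and the line behaves as a cylinder.

On this cylinder we meet a transport problem with quadratic cost in one direction and a hard bound in the other. Orders of magnitude for such anisotropic matchings go back to Shor and Talagrand [Sho91, Tal14]. Exact constants for planar matching with cost $|x|^q$ were recently obtained by Armegioiu, Goldman, Grotto and Trevisan [AGGT26], who treat the logarithm of the scale as the time of a controlled martingale. We use the same principle, and our value function is a self-similar solution of their Monge–Ampère flow. Their theorem does not cover a hard bound, so we give the constructions in full. To our knowledge, neither the relation with $k$-factors on the line nor the constant $c$ has appeared before.

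The paper is organized as follows. In Section 2 we express the cost through the spacings. In Section 3 we introduce the two-dimensional problem and state two propositions about it. From them we deduce Theorem 1 in Section 4 and Theorem 2 in Section 5. The propositions are proved in the appendices.

## 2 The cost in terms of the spacings

The bipartite degree constraints are totally unimodular, so we may allow entries $B_{ij}\in[0,1]$ without changing the minimum. Define the height
$$h(i,j)=k\min(i,j)-\sum_{i'\le i,\;j'\le j}B_{i'j'} .$$
It vanishes when $i$ or $j$ is $0$ or $N$, and
$$h(i,j)=\sum_{i'\le i,\;j'>j}B_{i'j'}\quad(i\le j),\qquad h(i,j)=\sum_{i'>i,\;j'\le j}B_{i'j'}\quad(i\ge j).\tag{1}$$
Put $\xi_i=r_{i+1}-r_i$ and $\eta_j=b_{j+1}-b_j$. Two summations by parts give
$$\sum_{i,j}B_{ij}(r_i-b_j)^2-k\sum_i(r_i-b_i)^2=2\sum_{i,j}h(i,j)\,\xi_i\eta_j .\tag{2}$$
Different matrices have different heights, so the optimum is almost surely unique.

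Uniform spacings are independent unit exponentials divided by their sum, and the sum is independent of the ratios. The right side of (2) is homogeneous in each colour. Hence
$$\overline{E_k}-k\overline{E_1}=\frac{\mathcal E_k(N)}{(N+1)^2},$$
where $\mathcal E_k(N)$ is the expected minimum of (2) for independent unit exponential spacings. The optimal matrix has the same law in the two models. Direct sums of matrices show that $\mathcal E_k(N)$ is subadditive for $N\ge k$, so $e_k=\lim\mathcal E_k(N)/N$ exists.

From now on the spacings are exponential. We write $r_i=r(i)$ and $b_j=b(j)$, where $r$ and $b$ are independent two-sided Gamma processes vanishing at $0$. Their increments over an interval of length $\lambda$ have law $\mathrm{Gamma}(\lambda)$. We set $\tilde r(u)=r(u)-u$ and $\tilde b(u)=b(u)-u$.

## 3 From the line to a strip

Write $u=kt+x$ with $t\in\mathbb Z$ and $0\le x<k$, and call $t$ the *row* of $u$. A prime denotes the horizontal derivative, and $\nabla F(u)=F(u+k)-F(u)$ is the vertical difference. Let
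$$S(u)=\tilde r(u+k/2)-\tilde b(u),\qquad W(u)=S(u)-\Big(1-\frac xk\Big)S(kt)-\frac xk\,S(kt+k).$$
Thus $W$ consists of independent bridges, one in each row.

A random function is *periodic* if its joint law with the increments of $r$ and $b$ is invariant under the shift by some multiple of $k$. Then $\langle F\rangle$ is the mean of $\mathbb EF$ over a period. The mean is taken over the integers when the argument is written $i$ or $j$.

We put $T=\log k$, fix a small $\varepsilon>0$, and let $k\to\infty$. Constants may depend on $\varepsilon$, except those in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$. The symbol $\tilde O(y)$ means a quantity bounded by $y$ times a fixed power of $T$.

The field $(W-\nabla\psi,\psi')$ has divergence $W'$ for every $\psi$, so it transports the fluctuations of the spacings. The next two propositions bound from both sides the least horizontal energy of such a field whose vertical component is at most $1/2$.

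**Proposition 3.** *For large $k$ there is a periodic Lipschitz function $\psi$ with $|\psi'|\le\frac12-\varepsilon$ and $\sup|\psi|=o(k)$, both deterministically, such that*
$$\big\langle (W(j)-\nabla\psi(j))^2\big\rangle\le(c+O(\varepsilon))\,T^2 .$$

**Proposition 4.** *For large $k$ there is a smooth periodic function $\varphi$ with the following properties.*

1. *$|\varphi'|,|\nabla\varphi|\le T^3$ and $|\varphi''|,|\nabla\varphi'|\le\sigma:=k^{-\varepsilon/2}$.*
2. *$\varphi$ vanishes on $k\mathbb Z$, and on every row divisible by a certain integer $m\le k^{1-\varepsilon}$.*
3. *$\varphi$ is independent of the row totals $S(kt+k)-S(kt)$.*
4. *$\langle\varphi'^2\rangle=O(T^2)$ and $\langle 2W\varphi'-\varphi'^2-|\nabla\varphi|\rangle\ge(c-O(\sqrt\varepsilon))\,T^2$.*

The constant has the following origin. Each unit of logarithmic scale can be made to contribute a variance $\gamma/2\pi$ to the horizontal component and $1/(2\pi\gamma)$ to the vertical one, with $\gamma$ at our disposal. The vertical component $X$ is then a martingale in the scale, and it must stay in an interval $(-a,a)$. If $2\pi s$ units of scale remain, the optimal cost is $s^2v(X)$, with $\gamma=sv(X)$ and
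$$v''=2v^2,\qquad v(\pm a)=+\infty .\tag{3}$$

The proofs use only the following facts about $v$. Let $\varpi=\int_0^1(1-z^6)^{-1/2}dz$ and $d_0=a/(\sqrt3\varpi)$, and define $d(X)\in[0,d_0]$ by
$$a-|X|=\sqrt3\int_0^{d(X)}\big(1-(z/d_0)^6\big)^{-1/2}dz .$$
Then $d'^2=(1-(d/d_0)^6)/3$, so $v=d^{-2}$ is a smooth even solution of (3). The function $d$ is concave and $1$-Lipschitz, and
$$v(0)=\frac{3\varpi^2}{a^2},\qquad v(X)\le\frac{3\varpi^2}{(a-|X|)^2}.\tag{4}$$
For $a=1/2$ we get $v(0)/(2\pi)^2=c$. The closed form of $c$ follows from $\varpi=\frac16B(\frac16,\frac12)=\Gamma(1/3)^3/(2^{7/3}\pi)$.

## 4 Bounds on the cost

### 4.1 Lower bound

We turn $\psi$ into Lagrange multipliers for the blue degrees. Define
$$Z_j=\sup_{j'}\Big(|\tilde b_j-\tilde b_{j'}|+|\tilde r_j-\tilde r_{j'}|-\tfrac\varepsilon2|j-j'|\Big),\qquad \Psi_j=\inf_{j'}\Big(\psi(j')-\tfrac12\tilde b_{j'}+\tfrac{1-\varepsilon}2|b_j-b_{j'}|\Big).$$
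The variable $Z_j$ has exponential tails and its law does not depend on $k$. From $|\psi'|\le\frac12-\varepsilon$ we get
$$|\Psi_{j+1}-\Psi_j|\le\tfrac{1-\varepsilon}2\,\eta_j,\qquad 0\le\psi(j)-\tfrac12\tilde b_j-\Psi_j\le Z_j .\tag{5}$$
Set $V_0=0$ and, for $j$ in row $t$,
$$V_{j+1}-V_j=S(kt)\,\eta_j+k(\Psi_{j+1}-\Psi_j),\qquad g_i(j)=(b_j-r_i)^2+2V_j .$$
For every $k$-factor, the left side of (2) equals $\sum_i\big[\sum_jB_{ij}g_i(j)-kg_i(i)\big]$.

For the band windows we have
$$\mathbb E\sum_{i=1}^N\Big[\sum_{j\in I_i}g_i(j)-kg_i(i)\Big]=N\Big(\frac{k^3}{12}+O(k)\Big)+O_k(1).\tag{6}$$
Indeed, $\mathbb E(b_j-r_i)^2=(j-i)^2+|i|+|j|$, and the terms in $V$ telescope. They leave $O_k(1)$, because $\mathbb E[S(kt)\eta_j]=0$ for $t\ge0$ and $\mathbb E\Psi_j$ is bounded in $j$ by (5).

It follows that $e_k\ge k^3/12-O(k)-\langle G_i\rangle$, where
$$G_i=\sum_{j\in I_i}g_i(j)-\min_{A\subset\mathbb Z,\,|A|=k}\ \sum_{j\in A}g_i(j).$$
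To locate this minimum, let
$$\Xi_i=\sup_u\frac{|\tilde r(u)-\tilde r(i)|+|\tilde b(u)-\tilde b(i)|}{(k+|u-i|)^{2/3}},\qquad\Omega_i=\{\Xi_i\le1\}.$$
Exponential maximal inequalities on dyadic ranges of $|u-i|$ show that $\Xi_i$ has bounded moments and that $\mathbb P(\Omega_i^c)\le e^{-k^{1/4}}$ for large $k$.

**Lemma 5.** *For large $k$, the following hold on $\Omega_i$.*

*(a) $g_i(j)-g_i(i)=(j-i)^2+o(k^2)$, uniformly for $|j-i|\le k$.*

*(b) At distances at least $(\frac12-\frac\varepsilon4)k$ from $i$, a step away from $i$ increases $g_i$ by at least $\varepsilon k/4$ times the blue spacing crossed.*

*(c) The minimizing set $A$ is an interval.*

*Moreover, $\mathbb E[G_i;\Omega_i^c]=o(1)$.*

*Proof.* For $j$ in row $t$,
$$b_j+S(kt)-r_i=j-i+(\tilde b_j-\tilde b(kt))+(\tilde r(kt+k/2)-\tilde r_i).$$
Therefore
$$g_i(j+1)-g_i(j)=\eta_j\Big[2(j-i)+1+O\big(\Xi_i(k+|j-i|)^{2/3}\big)\Big]+2k(\Psi_{j+1}-\Psi_j).\tag{7}$$
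The first bound in (5) gives (b). On $\Omega_i$ we have $Z_j=O(k^{2/3})$ for $|j-i|\le k$, so the second bound in (5) gives $\Psi_j-\Psi_i=o(k)$. Summing (7) gives (a).

By (a) and (b), each site within distance $(\frac12-\frac\varepsilon4)k$ of $i$ has a smaller value than each site beyond distance $(\frac12-\frac\varepsilon8)k$. Fewer than $k$ sites lie within the latter distance, so $A$ contains all the sites within the former. Now (b) implies (c).

Without any assumption on $\Xi_i$, (7) shows that $g_i$ increases outwards beyond distance $C(k+\Xi_i^3)$. Hence $G_i$ is bounded by a fixed power of $k+\Xi_i$, which proves the last claim. ∎

Let $L_j=b_{j+k}-b_j$. Moving the start of a window from $j$ to $j+1$ changes its cost by
$$g_i(j+k)-g_i(j)=2L_j(r_{j+\ell}-r_i-\delta_j),\qquad \delta_j=r_{j+\ell}-\frac{b_j+b_{j+k}}2-\frac{V_{j+k}-V_j}{L_j}.\tag{8}$$
So on $\Omega_i$,
$$G_i\le2\sum_{j\ge i-\ell}L_j(\delta_j-r_{j+\ell}+r_i)_++2\sum_{j<i-\ell}L_j(r_{j+\ell}-r_i-\delta_j)_+ .$$
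By periodicity, we may compute the average of the right side by summing over $i$ at fixed $j$. Only one of the two sums contributes, according to the sign of $\delta_j$. The result is at most
$$2L_j\sum_{n\ge0}\big(|\delta_j|+Z_{j+\ell}-(1-\varepsilon)n\big)_+\le L_j\big[(1+3\varepsilon)\delta_j^2+C(1+Z_{j+\ell}^2)\big].$$

It remains to identify $\delta_j$. In the next two formulas the errors $O(1)$ are bounded in $L^4$. First,
$$r_{j+\ell}-\tfrac12(b_j+b_{j+k})=S(j)-\tfrac12(L_j-k)+O(1).$$
Second, if $j=kt+x$, the fraction of $L_j$ lying in row $t+1$ is $x/k$ up to an error of order $k^{-1/2}$. Also $S(kt+k)-S(kt)$ is of order $k^{1/2}$. With (5), this gives
$$\frac{V_{j+k}-V_j}{L_j}=S(j)-W(j)+\frac k{L_j}\Big(\nabla\psi(j)-\tfrac12(L_j-k)\Big)+O(1).$$
Since $1-k/L_j$ is of order $k^{-1/2}$, while $W(j)$ and $L_j-k$ are of order $k^{1/2}$, we obtain
$$\delta_j=\frac k{L_j}\big(W(j)-\nabla\psi(j)\big)+O(1).\tag{9}$$
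The event $|L_j-k|>\varepsilon k$ has exponentially small probability, and $|\nabla\psi|\le k$. Proposition 3 therefore gives $\langle G_i\rangle\le(c+O(\varepsilon))kT^2$, and so
$$e_k\ge\frac{k^3}{12}-(c+O(\varepsilon))\,kT^2 .\tag{10}$$

### 4.2 Upper bound

We now turn $\varphi$ into a fractional $k$-factor by prescribing its height. Let $y$ and $z$ be real red and blue indices, and set
$$\zeta(z)=\varphi(z)-\varphi(z-k),\qquad f=\tfrac12\varphi'^2+\tfrac12\big(\zeta+\sqrt{1+\zeta^2}\big)+2,$$
$$K(y,z)=\varphi(y-k/2)-\varphi(z)+f(z).$$
The window of $y$ will be shifted by $\delta(y)=\varphi'(y-k/2)$. The depth of $z$ inside the shifted window is
$$w=k/2-|z-y-\delta(y)| .$$
Let $w_0=T^4$. Let $\chi$ be the $C^1$ function equal to $0$ for $w\le-w_0$ and to $1$ for $w\ge w_0$, with $\chi''=-\operatorname{sgn}(w)/w_0^2$ in between. Define
$$h=\tfrac12w_+^2+\chi(w)M,\qquad M=\tfrac12(k/2-|z-y|)^2+K-\tfrac12w^2 .$$
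Write $h_0=\frac12(k/2-|z-y|)_+^2$ for the height of the band. Then $h=h_0+K$ for $w\ge w_0$, and $h=h_0=0$ for $w\le-w_0$.

**Lemma 6.** *For large $k$ we have $-\partial_y\partial_zh=\mathcal B-k\,\delta_{\rm Dirac}(y-z)$ in the sense of distributions, where $0\le\mathcal B\le1$.*

*Proof.* Away from the diagonal, $h$ is $C^1$ and piecewise smooth. The Dirac term comes from the kink of $h_0$. We have $\mathcal B=1$ for $w>w_0$ and $\mathcal B=0$ for $w<-w_0$.

In the two remaining regions,
$$z=y\pm k/2+\delta\mp w,\qquad M=\mp w\delta+\tfrac12\delta^2+K .$$
By Proposition 4(1), $\varphi'(z)=\delta+\tilde O(\sigma)$, and $f'$, $\zeta'$, $\delta'$ are $\tilde O(\sigma)$. Expanding $\varphi(z)$ around $y\pm k/2$ and differentiating $M$ gives
$$M=\tfrac12\big(\sqrt{1+\zeta^2}\mp\zeta\big)+2+\tilde O(\sigma),\qquad M_y,\ M_z,\ M_{yz}=\tilde O(\sigma).$$
In particular $1\le M\le w_0^2/2$. Since $w_yw_z=-(1+\delta')$ and $w_{yz}=0$,
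$$\mathcal B=\mathbf 1_{w>0}-\operatorname{sgn}(w)\,\frac M{w_0^2}+\tilde O(\sigma),$$
which lies in $[0,1]$. ∎

Integrate $\mathcal B$ over the squares $[i-1,i]\times[j-1,j]$. This gives a doubly infinite matrix $B$ with entries in $[0,1]$ and row and column sums $k$. It satisfies (1), it has $B_{ii}=1$, and it vanishes for $|i-j|>k$.

Restrict $B$ to $[1,N]^2$. By (1), the first $k$ rows and the first $k$ columns have the same total deficit $h(0,0)\le k^2$. We repair it as follows. For each $l\in(2k,2k+k^2]$:

- add to $B_{il}$, for $i\le k$, the deficit of row $i$ divided by $k^2$;
- add to $B_{lj}$, for $j\le k$, the deficit of column $j$ divided by $k^2$;
- subtract $h(0,0)/k^2$ from $B_{ll}$.

After the same repair at the other end, we have a fractional $k$-factor. Its height differs from $h$ at $O_k(1)$ places, by $O_k(1)$. Hence (2) gives
$$e_k\le2\Big\langle\sum_jh(i,j)\,\xi_i\eta_j\Big\rangle .$$

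The contribution of $h_0$ to the right side is $k^3/12+O(k)$. Let $\kappa_{ij}$ be $1$, $\frac12$ or $0$ according as $|i-j|$ is smaller than, equal to or larger than $k/2$. The difference $h-h_0-\kappa K$ is $\tilde O(1)$, and it vanishes unless $|i-j|$ is within $2w_0$ of $k/2$. It therefore contributes $\tilde O(1)$.

Write $\sum_j\kappa_{ij}\eta_j=k+A_i$ and $\sum_i\kappa_{ij}\xi_i=k+A_j'$. The contribution of $\kappa K$ is twice
$$k\big\langle\varphi(i-\tfrac k2)\xi_i-\varphi(j)\eta_j\big\rangle+k\langle f(j)\eta_j\rangle+\big\langle\varphi(i-\tfrac k2)\xi_iA_i-\varphi(j)\eta_jA'_j\big\rangle+\langle f(j)\eta_jA_j'\rangle .\tag{11}$$
We take the four terms in turn.

*First term.* Replacing the sums by the integral $\int\varphi\,dS$ changes the average by $O(\langle\varphi'^2\rangle^{1/2}+\sigma)=O(T)$. In each row, $dS-dW$ is the row total times $dx/k$. It contributes zero on average, by Proposition 4(3). After an integration by parts, the first term is $-k\langle W\varphi'\rangle+O(kT)$.

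*Second term.* The function $f$ is $\tilde O(1)$ and has Lipschitz constant $\tilde O(\sigma)$. Summing over blocks of length about $\sigma^{-1/2}$ gives $\langle f(j)\eta_j\rangle=\langle f\rangle+o(1)$. Since $\langle\zeta\rangle=0$, we have $\langle f\rangle\le\frac12\langle\varphi'^2+|\nabla\varphi|\rangle+3$.

*Third term.* Fix $j$ modulo $k$. The variables $\eta_jA_j'$ are centred, have variance $O(k)$, and are independent for rows at distance at least two. Their sums over at most $m$ consecutive rows are therefore $O(\sqrt{mk})$ in $L^2$. Sum by parts in $t$ between consecutive rows on which $\varphi$ vanishes, using $|\nabla\varphi|\le T^3$. This gives
$$\langle\varphi(j)\eta_jA'_j\rangle=O(T^3\sqrt{mk})=o(k).$$
The red part is treated in the same way.

*Fourth term.* It is $\tilde O(\sqrt k)$.

Collecting these estimates and using Proposition 4(4),
$$e_k\le\frac{k^3}{12}-k\big\langle2W\varphi'-\varphi'^2-|\nabla\varphi|\big\rangle+O(kT)\le\frac{k^3}{12}-(c-O(\sqrt\varepsilon))\,kT^2 .$$
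Together with (10), this proves Theorem 1, since $\varepsilon$ is arbitrary. ∎

## 5 Properties of the solution

We prove Theorem 2, using the multipliers of Section 4.1 with one fixed $\varepsilon$. Let $\partial i$ be the neighbourhood of $r_i$ in the optimal $k$-factor, and let
$$\Delta_i=\sum_{j\in\partial i}g_i(j)-\sum_{j\in I_i}g_i(j).$$
By (6) and Theorem 1, $N^{-1}\sum_i\mathbb E\Delta_i\le-\frac c2kT^2$ for large $k$ and $N\ge N_0(k)$.

Put $Z^*_i=1+|\delta_{i-\ell}|+Z_{i-\ell}+Z_{i-\ell+k}$. By (9), $\langle Z_i^{*2}\rangle=O(T^2)$. On $\Omega_i$, (8) shows that the values of $g_i$ at $i-\ell$ and $i-\ell+k$ differ by at most $3kZ_i^*$.

Let $j$ be at distance $n$ from the nearer of these two sites. On $\Omega_i$, for some $c'>0$,
$$\pm\big(g_i(j)-g_i(i-\ell)\big)\ge c'kn-CkZ_i^*,$$
with the upper sign if $j\notin I_i$ and the lower sign if $j\in I_i$. This follows from Lemma 5(a) when $j\in I_i$ and $n>\varepsilon k/8$, and from Lemma 5(b) otherwise.

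The set $\partial i$ arises from $I_i$ by $n_i$ exchanges. At each distance there are at most two sites inside $I_i$ and two outside. So, with new constants, $\Delta_i\ge k(c'n_i^2-Cn_iZ_i^*)$ on $\Omega_i$. The complement of $\Omega_i$ is negligible, because $n_i\le k$ and $\Delta_i\ge-G_i$.

Writing $\bar n^2=N^{-1}\sum_i\mathbb En_i^2$, the Cauchy–Schwarz inequality gives
$$c'\bar n^2-C\bar nT\le-\tfrac c3T^2 .$$
This bounds $\bar n/T$ both above and below. ∎

## 6 Conclusions and perspectives

At large degree the optimal $k$-factor is the band up to about $\log k$ edges per vertex. The saving produced by these edges is the value of a two-dimensional transport problem. The Ajtai–Komlós–Tusnády logarithm thus appears in a one-dimensional model, with the degree playing the role of the system size. It appears squared because the hard vertical bound forces an anisotropy $\gamma$ of order $\log k$ at each of the $\log k$ scales.

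Our results concern the bipartite problem with uniform points and quadratic cost, and $N$ is sent to infinity before $k$. We give no rate for the $o(1)$ in Theorem 1. Other convex costs remain open, as does the complete graph, where we expect the cylinder to be replaced by a twisted one.

## Appendix A. Decomposition of the disorder

Fix a large integer $R=R(\varepsilon)$. Put $\tau=\log R$ and $\lambda_n=kR^{-n}$, and choose $J$ with $T\le\lambda_J<RT$. Cut each row into *intervals of level $n$*, of length $\lambda_n$.

On such an interval, let $p_l$ and $p_l'$, for $1\le l\le R$, be the fractions of the increments of $r(\cdot+k/2)$ and of $b$ that fall in its $R$ subintervals. By the beta–gamma algebra these are Dirichlet vectors with all parameters $\lambda_n/R$. They are independent over colours, intervals, rows and levels, and independent of the row totals.

Let $W_n$ vanish at the ends of each interval of level $n$ and be linear on its subintervals, with increments $\lambda_n(p_l-p_l')$. We use three properties.

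**(A1)** On one interval,
$$\operatorname{Var}\int F\,dW_n=\frac{2\lambda_n}{\lambda_n+1}\,\|\Pi F\|_2^2,$$
where $\Pi$ projects on the mean-zero functions that are constant on subintervals. This is the Dirichlet covariance.

**(A2)** Every linear function of $W_n$ is sub-Gaussian, with variance proxy at most $C$ times its variance. Indeed, a $\mathrm{Beta}(\alpha,\beta)$ variable has proxy at most $1/(4(\alpha+\beta+1))$ [MA17]. So the $R-1$ interior nodal values in an interval have proxy $O(\lambda_n)$. Their covariance matrix is comparable to $\lambda_n$ times the identity, and proxies add over independent intervals.

**(A3)** At every point, $\mathbb E(W-\sum_{n<J}W_n)^2=O(T)$. To see this, let $\Sigma,\Sigma'$ be the red and blue increments on an interval of level $n$. The exact contribution of level $n$ to $W$ has increments $\Sigma(p_l-1/R)-\Sigma'(p'_l-1/R)$. Replacing $\Sigma$ and $\Sigma'$ by $\lambda_n$ makes an error of variance $O(1)$, and the errors of different levels are orthogonal. What is left below level $J$ has variance $O(\lambda_J)$.

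A *cell of level $n$* is an interval of level $n$, repeated over $m_n$ consecutive rows starting at a multiple of $m_n$. The heights will satisfy $m_n=Rm_{n+1}$, so that cells are nested. We write $[F]_Q$ for the spatial mean of $F$ over a cell $Q$.

## Appendix B. Proof of Proposition 3

Take $m_n=\lceil\lambda_J\rceil R^{J-n}$, so that $\lambda_n\le m_n\le2\lambda_n$.

### B.1 One cell

For a cell $Q$ of level $n$ and $\gamma\ge1$, let $\psi^\gamma$ minimize $[(W_n-\nabla\psi)^2+\gamma^2\psi'^2]_Q$. The minimum is over functions that are piecewise linear in each row like $W_n$, and that vanish on the sides of $Q$, on its first row and on the row following its last.

Put $D^\gamma=W_n-\nabla\psi^\gamma$ and $Y^\gamma=(\psi^\gamma)'$. Both are linear in $W_n$.

**Lemma 7.** *We have*
$$\mathbb E\big[(D^\gamma)^2+\gamma^2(Y^\gamma)^2\big]_Q\le\frac{\gamma(\tau+3)}\pi,$$
$$\operatorname{Var}Y^\gamma(x,t)\le\frac C\gamma,\qquad\operatorname{Var}\big(Y^\gamma(x,t)-Y^\gamma(x,t')\big)\le\frac{C|t-t'|}{\lambda_n}.$$

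*Proof.* Drop the index $n$. Choose an $L^2$-orthonormal basis $f_1,\dots,f_{R-1}$ of the piecewise linear functions, with $\int f_q'f_{q'}'=\mu_q\mathbf 1_{q=q'}$ and $\mu_q$ increasing. The min-max principle gives $\mu_q\ge(\pi q/\lambda)^2$, and scaling gives $|f_q'|\le C\lambda^{-3/2}$. By (A1), the coefficients $\omega_t$ of $W_n$ on $f_q$ have variance at most $2/\mu_q$. They are independent in $t$.

The problem splits over $q$. With $\nu=\gamma\sqrt{\mu_q}$, the minimizer in mode $q$ is $(\nabla^{\mathsf T}\nabla+\nu^2)^{-1}\nabla^{\mathsf T}\omega$, and the minimum is $\nu^2\omega^{\mathsf T}(\nabla\nabla^{\mathsf T}+\nu^2)^{-1}\omega$. The trace of this quadratic form is
$$\sum_{l=0}^{m-1}\frac{\nu^2}{\nu^2+4\sin^2(\pi l/2m)}\le1+\frac{m\nu}{\sqrt{4+\nu^2}}\le1+\frac{m\nu}2 .$$
The expectation in the lemma is therefore at most
$$\frac1{\lambda m}\sum_q\frac2{\mu_q}\Big(1+\frac{m\gamma\sqrt{\mu_q}}2\Big)\le\frac13+\frac\gamma\pi(1+\tau).$$

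As a linear form in $\omega$, the minimizer at row $t$ has squared norm at most $(\nabla^{\mathsf T}\nabla+\nu^2)^{-1}_{tt}$. This is at most $1/(2\nu)$, by comparison with the Green function on $\mathbb Z$. Moreover, $\nabla(\nabla^{\mathsf T}\nabla+\nu^2)^{-1}\nabla^{\mathsf T}$ is a contraction, so the difference between rows $t$ and $t'$ has squared norm at most $|t-t'|$. These two facts give the variance bounds. ∎

Say that $\psi^\gamma$ is *accepted* if, throughout $Q$,
$$|Y^\gamma|\le T^{1/10}\gamma^{-1/2},\qquad|Y^\gamma(x,t)-Y^\gamma(x,t')|\le T\sqrt{|t-t'|/\lambda_n}.\tag{12}$$
For $\gamma\le T^8$, the probability of rejection is smaller than any power of $1/T$. Indeed, by (A2) the second condition fails with probability at most $Ck^2e^{-T^2/C}$. When it holds, it suffices to check the first condition, with a factor $\frac12$, on $O(T^{10})$ rows. Each such check fails with probability at most $Ce^{-T^{1/5}/C}$.

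### B.2 The recursion

Use $v=d^{-2}$ with $a=\frac12-2\varepsilon$, and take $R$ so large that $4/\tau\le\varepsilon$. Put
$$\theta=\frac{\tau+4}{2\pi},\qquad s_n=\varepsilon T+(J-n)\theta,\qquad\gamma_\infty=T^5 .$$
Start from $X_0=0$, with all cells of level $0$ *live*. For a live cell $Q$ of level $n<J$, let $d_Q=\inf_Qd(X_n)$ and proceed as follows.

- If $d_Q<T^{-3}$, *stop* $Q$.
- Otherwise *test* $Q$ with $\gamma=s_n/d_Q^2$, which lies in $[1,T^8]$. If $\psi^\gamma$ is accepted, use it on $Q$, set $X_{n+1}=X_n+Y^\gamma$, and declare the subcells live. If it is rejected, stop $Q$.
- On a stopped cell, and on all its descendants of level less than $J$, use $\psi^{\gamma_\infty}$.

Let $\psi$ be the sum of all the functions used. An accepted step satisfies
$$|Y^\gamma|\le CT^{-2/5}d(X_n),\tag{13}$$
so $X_n$ never leaves $(-a,a)$.

We claim that, on every live cell,
$$d(X_n)=(1+o(1))\,d_Q .\tag{14}$$
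This is trivial for $n=0$. Otherwise let $n'=\max(0,n-\lceil20\log T/\tau\rceil)$. On $Q$, the function $X_{n'}$ does not depend on $x$, and by (12) it varies in $t$ by at most $CT^{-9}$. Also $d(X_{n'})\ge T^{-3}$, because the ancestor of level $n'$ was tested. So $d(X_{n'})$ is constant on $Q$ up to a factor $1+o(1)$. By (13), the remaining $O(\log T)$ steps change $d$ by a factor $1+o(1)$ at each point. This proves (14).

On a tested cell, conditionally on the levels below $n$,
$$\mathbb E\big[(D^\gamma)^2+s_{n+1}^2\,v(X_n+Y^\gamma\mathbf 1_{\rm acc})\big]_Q\le\big[s_n^2\,v(X_n)\big]_Q .\tag{15}$$
To prove this, expand $v$ to second order. The linear term has negligible expectation, because $Y^\gamma$ is centred, rejection is rare, and $|v'(X_n)|\le CT^9$. By (3), (13) and (14), the quadratic term is at most $(1+o(1))\gamma^2(Y^\gamma)^2$. By Lemma 7, the left side of (15) thus exceeds $[s_{n+1}^2v(X_n)]_Q$ by at most $(1+o(1))\gamma(\tau+3)/\pi$. On the other hand,
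$$(s_n^2-s_{n+1}^2)\,v(X_n)=(1+o(1))\,\gamma(\tau+4)/\pi .$$
This proves (15) for large $k$.

At each point, let $v_{\rm end}\ge0$ be the value of $s^2v(X)$ when the recursion ends there. Summing (15) gives
$$\sum_n\big\langle(D_n^\gamma)^2\mathbf 1_{\rm tested}\big\rangle+\langle v_{\rm end}\rangle\le s_0^2\,v(0)\le(c+O(\varepsilon))T^2 .\tag{16}$$
On a cell stopped because $d_Q<T^{-3}$, (14) gives $v_{\rm end}\ge T^8/C$. The stopped region, including the rejected cells, therefore has mean density $O(T^{-6})$.

### B.3 Conclusion

We have
$$\sum_{n<J}W_n-\nabla\psi=\sum_nD_n^\gamma\mathbf 1_{\rm tested}+\sum_nD_n^{\gamma_\infty}\mathbf 1_{\rm not\ tested}+\sum_n(D_n^{\gamma_\infty}-D_n^\gamma)\mathbf 1_{\rm rejected}.$$
In the first two sums, $\gamma$ and the indicators depend only on earlier levels, so the terms of each sum are orthogonal. The first sum is bounded by (16). The second has mean square $O(J\gamma_\infty T^{-6})=O(1)$. The third has mean square $o(1)$, by (A2) and the Cauchy–Schwarz inequality.

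The left side is linear on intervals of length at least $T$. Its mean squares over the reals and over the integers therefore agree up to a factor $1+O(1/T)$. With (A3), this gives the required bound on $\langle(W(j)-\nabla\psi(j))^2\rangle$.

It remains to bound $\psi'$ and $\psi$. By (A2) and a union bound, all the fields $Y^{\gamma_\infty}$ inside a given cell of level $0$ are at most $T\gamma_\infty^{-1/2}=T^{-3/2}$ in modulus, except with probability $e^{-T^{3/2}}$. When they are,
$$|\psi'|\le a+JT^{-3/2}\le\tfrac12-\varepsilon,\qquad|\psi|\le CT^{-2/5}\sum_n\lambda_n=o(k).$$
In the exceptional case we reset $\psi=0$ on that cell. Since $\mathbb EW^4=O(k^2)$, this adds $o(1)$ to the mean square. The function $\psi$ vanishes at the ends of the rows, so it is Lipschitz on $\mathbb R$. It has period $km_0$. ∎

## Appendix C. Proof of Proposition 4

### C.1 The conjugate value function

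Now take $a=\frac12+\sqrt\varepsilon$ and, for $s>0$,
$$U(s,P)=\min_{|X|<a}\big(s^2v(X)-2PX\big),\qquad\gamma(s,P)=s\,v(X^*),$$
where $X^*$ is the minimizer. The function $U$ is smooth and satisfies $U(Ts,T^2P)=T^2U(s,P)$. By (3),
$$U_s=2\gamma,\qquad U_{PP}=-2/\gamma^2 .$$
Choosing $X=\pm\frac12(1+\sqrt\varepsilon)$ and using (4), we find
$$U(s,P)\le12\varpi^2s^2/\varepsilon-(1+\sqrt\varepsilon)|P| .$$
Put $P_*=12\varpi^2\varepsilon^{-3/2}T^2$. It follows that
$$U(s,P)\le-|P|+O(\varepsilon)T^2\quad\text{if } s=\varepsilon T,\ \text{ or if } s\le T\text{ and }|P|\ge P_* .\tag{17}$$
For $\varepsilon T\le s\le T$ and $|P|\le2P_*$, the ratio $\gamma/T$ stays in a compact set $\mathcal C\subset(0,\infty)$ that depends on $\varepsilon$ but not on $R$.

### C.2 One cell

We use only the levels $n_0\le n<n_1$. Here $\lambda_{n_0}$ is the largest $\lambda_n$ not exceeding $k^{1-\varepsilon}$, and $\lambda_{n_1}$ is the smallest $\lambda_n$ not below $k^\varepsilon$. Take $m_n=\lfloor\lambda_{n_1}/T\rfloor R^{n_1-n}$, so that $\lambda_n/m_n=(1+o(1))T$. Let $(\hat x,\hat t)\in[0,1]^2$ be the rescaled coordinates in a cell.

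**Lemma 8.** *Let $R$ be large enough, and then $k$ large. For every cell $Q$ of level $n$ and every $\gamma\in T\mathcal C$ there is a centred function $\varphi^\gamma$, depending only on $W_n$ in $Q$, such that*
$$\mathbb E\big[2W_n(\varphi^\gamma)'-((\varphi^\gamma)')^2-\gamma^{-2}(\nabla\varphi^\gamma)^2\big]_Q\ge(1-\varepsilon)\,\gamma\tau/\pi .$$
*It equals $\lambda_n\sqrt T$ times a combination, with uniformly bounded coefficients, of finitely many fixed functions of $(\hat x,\hat t)$ in $C_c^\infty((0,1)^2)$.*

*Proof.* Drop the index $n$, and put $\hat\gamma=\gamma m/\lambda$. For $1\le q,q'\le R$, let
$$F_{qq'}=2\sin(\pi q\hat x)\sin(\pi q'\hat t),\qquad\Lambda_{qq'}=\pi^2(q^2+q'^2/\hat\gamma^2),$$
$$\omega_{qq'}=(\lambda m)^{-1/2}\sum_t\int F_{qq'}\,dW_n .$$
Consider first
$$\varphi^\gamma=-\lambda\sqrt{\lambda/m}\ \sum_{q,q'}\frac{\omega_{qq'}F_{qq'}}{\Lambda_{qq'}} .$$
Integrate by parts in $x$ and use the orthogonality of the sines. By (A1), the expectation in the lemma is
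$$\frac\lambda m\Big(\sum_{q,q'}\frac{2\,\|\Pi\sqrt2\sin(\pi q\,\cdot)\|_2^2}{\Lambda_{qq'}}+o(1)\Big).$$
The Poincaré inequality on the subintervals, together with the mean of the sine, shows that the squared norm is at least $1-q^2/R^2-1/q^2$. Comparison with an integral then shows that the sum is at least $\hat\gamma\tau/\pi-C_0$, where $C_0$ depends only on $\mathcal C$. For large $R$ this gives the inequality with $\varepsilon/2$ in place of $\varepsilon$.

Now replace each $F_{qq'}$ by a function of $C_c^\infty$ close to it in $H^1$. In the formula for $\varphi^\gamma$, truncate each $\omega_{qq'}$ at a large constant and recentre it. After division by $\lambda/m$, the expectation is, up to $o(1)$, a finite combination of second moments of these variables and of inner products of derivatives of the $F_{qq'}$. The fourth moments are bounded, by (A2). So both changes can be made arbitrarily small, uniformly in $\gamma$ and in large $k$. ∎

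### C.3 The recursion

Put $\theta=(1-2\varepsilon)\tau/2\pi$ and $s_n=\varepsilon T+(n_1-n)\theta$. Then $s_{n_0}=(1+O(\varepsilon))T/2\pi\le T$.

Start from $P_{n_0}=0$. If $|P_n|\ge P_*$ throughout a cell $Q$ of level $n$, add nothing more in $Q$. Otherwise take $\gamma=\gamma(s_n,P_n)$, evaluated at a fixed point of $Q$, add $\varphi^\gamma$, and set $P_{n+1}=P_n+\nabla\varphi^\gamma$.

Let $\varphi_n$ be the sum of the functions added at level $n$, and let $\varphi=\sum_n\varphi_n$. By Lemma 8,
$$|\varphi_n'|\le CT^{1/2},\qquad|\nabla\varphi_n|\le CT^{3/2},\qquad|\varphi_n''|+|\nabla\varphi_n'|\le CT^{3/2}/\lambda_n .$$
These bounds give property (1). Properties (2) and (3) hold by construction, with $m=m_{n_0}$.

For $l<n$, the function $\nabla\varphi_l$ varies by $O(T^{3/2}R^{l-n})$ on a cell of level $n$. Hence $P_n$ varies by $O(T^{3/2})$ there. In particular $|P_n|\le2P_*$ whenever a function is added, so Lemma 8 applies. Taylor's formula and the scaling of $U$ give
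$$U(s_{n+1},P_{n+1})=U(s_n,P_n)-2\theta\gamma+U_P(s_n,P_n)\nabla\varphi_n-\gamma^{-2}(\nabla\varphi_n)^2+O(T^{1/2}).$$
Condition on the levels below $n$. The term in $U_P$ has mean zero, and
$$(1-\varepsilon)\gamma\tau/\pi-2\theta\gamma=\varepsilon\gamma\tau/\pi\gg T^{1/2}.$$
Lemma 8 therefore gives
$$\mathbb E\big[2W_n\varphi_n'-\varphi_n'^2+U(s_{n+1},P_{n+1})\big]_Q\ge\big[U(s_n,P_n)\big]_Q .$$
Sum over cells and levels, and apply (17) where the recursion ends. Since $U(s,0)=s^2v(0)$, we obtain
$$\sum_n\big\langle2W_n\varphi_n'-\varphi_n'^2\big\rangle-\langle|\nabla\varphi|\rangle\ge s_{n_0}^2v(0)-O(\varepsilon)T^2\ge(c-O(\sqrt\varepsilon))T^2 .$$

Each $\varphi_n$ is centred given the earlier levels and is independent of the later $W_l$. Thus $\langle W_l\varphi_n'\rangle=0$ for $l\ne n$, and $\langle\varphi'^2\rangle=\sum_n\langle\varphi_n'^2\rangle=O(T^2)$. By (A3), $\langle W\varphi'\rangle=\sum_n\langle W_n\varphi_n'\rangle+O(T^{3/2})$. This proves property (4). ∎
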